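# SEMIPARAMETRIC EFFICIENCY IN PARTIALLY-GLOBAL FRÉCHET REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The partially-global Fréchet regression model of Tucker and Wu (2025) extends the partially linear model, but it has no regression coefficient, and its original theory gives only nonparametric rates. We develop its root-$n$ and efficiency theory. Responses lie in geodesic balls of spheres, planar shape spaces, hyperbolic spaces, spaces of positive definite matrices or Euclidean spaces, or in products of such balls. The targets are smooth functions of the regression function at fixed values of the global predictors, averaged over the local predictor. Under quadratic growth, overlap and nondegeneracy conditions, we determine the semiparametric information bound. We attain it when the local predictor lies in a compact metric space of covering dimension $D<4\alpha$, where $\alpha\le1$ is the Hölder exponent of the conditional law. The constant 4 cannot be increased. These results include global Fréchet regression. The bound can be discontinuous at zero curvature: there are distributions for which the usual global Fréchet estimator is fully efficient in the plane, yet has efficiency below any prescribed level at every sufficiently small nonzero curvature.

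*Key words and phrases:* Curvature, Fréchet regression, information bound, non-Euclidean predictor, partially linear model.

## 1. Introduction

Directions, shapes and covariance matrices are now routine responses in regression, and they do not naturally form vector spaces. Petersen and Müller (2019) introduced global and local Fréchet regression for such data. Tucker and Wu (2025) joined the two by carrying profile least squares over to metric spaces. In their partially-global model, a vector $X$ enters globally and a random object $Z$ enters locally. They obtained pointwise convergence at the rate of a smoother in $Z$.

For a scalar response, profiling serves a further purpose. The effect of $X$ can be estimated at the rate $n^{-1/2}$ (Robinson, 1988; Speckman, 1988), and its smallest asymptotic variance is known and attainable (Chamberlain, 1992; Severini and Wong, 1992; Ma, Chiou and Wang, 2006). We ask what becomes of these results when the response space is curved.

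Existing work addresses related questions. Limit distributions of the global estimator are known for Hilbert responses (Petersen and Müller, 2019) and for Bures–Wasserstein responses (Xu and Li, 2025). Tests are given by Song et al. (2026) and Cai, Guo and Hu (2026). Closest to our topic, Cornea et al. (2017) study moment estimators on symmetric spaces under a parametric link, and Sun, Lin and Liu (2025) develop efficiency theory for manifold-valued parameters, including the Fréchet mean. To our knowledge, no information bound has been obtained on a curved space for either the global or the partially-global model.

The difficulty is that these models do not parametrize the regression function. They assert that two criteria, both depending on the unknown distribution, have the same minimizer. Linearizing such a restriction suggests a bound, as in the theory of overidentified models (Chen and Santos, 2018). To justify it, one must show that solutions of the linearized restriction are tangent to distributions satisfying the model exactly. We do so using a linear independence property of logarithm maps, which holds on the standard curved spaces and fails on flat ones.

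Under the conditions stated below, we obtain three results.

1. We identify the tangent space and the information bound (Theorem 1).
2. We construct an efficient root-$n$ estimator (Theorem 2). It uses only distances in the space of $Z$, needs no design density, and does not smooth in $X$.
3. We show that the curved theory is not a small perturbation of the linear theory. To first order, the regression function can be moved freely at any finite number of values of $X$ with separated images (Corollary 1). Nevertheless, arbitrarily weak curvature can lower the bound by an arbitrarily large factor (Theorem 3).

Section 2 gives the set up and Section 3 recalls the Euclidean case. Sections 4, 5 and 6 present the three results, and Section 7 discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

## 2. Set Up

We observe $n$ independent copies of $(X,Z,Y)\sim P$ and write $W=(X,Z)$ and $w=(x,z)$. Here $X$ lies in a compact set $\mathcal X\subset\mathbb R^p$ and $Z$ in a compact metric space $(\mathcal Z,\delta)$.

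The response space $\mathcal Y$ is a finite product of factors $\mathcal Y^j$, with $d^2=\sum_jd_j^2$. Each factor is a closed geodesic ball in a complete smooth Riemannian manifold, with radius less than half the injectivity radius. Normal coordinates identify $\mathcal Y$ with a compact convex subset of $\mathbb R^k$, and $d^2$ is smooth near $\mathcal Y\times\mathcal Y$. Gradients and the norm $|\cdot|$ refer to these coordinates. Put
$$\psi(y',y)=-\tfrac12\nabla_yd^2(y',y),$$
so that $v^T\psi(y',y)$ is the Riemannian inner product $\langle v,\log_yy'\rangle$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\mu(z)=E(X|Z=z)$, $\tilde X=X-\mu(Z)$ and $\Sigma=E(\tilde X\tilde X^T)$. For $\xi\in L^2(P)$, define
$$\Pi[\xi](x,z)=E(\xi|Z=z)+\{x-\mu(z)\}^T\Sigma^{-1}E(\tilde X\xi).$$
This is the orthogonal projection onto the space $\mathcal L$ of square-integrable functions $x^Tb+f(z)$. It acts componentwise on vectors and matrices. The conditional criterion and the profile criterion of Tucker and Wu (2025) are
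$$M_\oplus(y;w)=E\{d^2(Y,y)|W=w\},\qquad S_\oplus(y;w)=\Pi[d^2(Y,y)](w).$$

**Definition 1.** The model $\mathcal P$ consists of the laws with $\Sigma$ nonsingular for which there are a function $m$ and a constant $c>0$ with the following properties.

(i) For almost every $z$ and all $x\in\mathcal X$, the point $m(w)$ is at distance at least $c$ from the boundary of $\mathcal Y$, and $S_\oplus(y;w)-S_\oplus(m(w);w)\ge c|y-m(w)|^2$ for all $y\in\mathcal Y$.

(ii) For almost every $w$, the same inequality holds for $M_\oplus$.

This is the partially-global model with the customary quadratic growth condition. When $\mathcal Z$ is a single point, it is the global model of Petersen and Müller (2019).

Fix $x_1,\ldots,x_q\in\mathcal X$ and a smooth real function $\tau$. Our target is
$$\theta(P)=E\,\tau\{m(x_1,Z),\ldots,m(x_q,Z)\}.\tag{2.1}$$
One example is $E\,d^2\{m(x_1,Z),m(x_2,Z)\}$, the mean squared effect of changing $X$ from $x_1$ to $x_2$ with $Z$ held fixed. In the global model, every coordinate of $m(x_1)$ is an example.

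## 3. The Euclidean Benchmark

Suppose that $Y=X^T\beta+f(Z)+\varepsilon$ is real, with $E(\varepsilon|W)=0$ and $\sigma^2(W)=E(\varepsilon^2|W)$ bounded away from zero. Taking $\tau(y_1,y_2)=y_1-y_2$ gives $\theta=(x_1-x_2)^T\beta$. Profile least squares has influence function $(x_1-x_2)^T\Sigma^{-1}\tilde X\varepsilon$.

The model allows any term $(a-\Pi a)(W)\,\varepsilon$ to be subtracted from this function. The best choice of $a$ gives the bound of Chamberlain (1992),
$$(x_1-x_2)^T\{E(\sigma^{-2}X^*X^{*T})\}^{-1}(x_1-x_2),\qquad X^*=X-\frac{E(\sigma^{-2}X|Z)}{E(\sigma^{-2}|Z)}.$$
Functions $a\in\mathcal L$ contribute nothing, because least squares residuals are orthogonal to $\mathcal L$ whether or not the model holds. On a curved space this cancellation fails.

## 4. The Information Bound

### 4.1. Assumptions

**Definition 2.** A factor $\mathcal Y^j$ has *independent logarithms* if the following holds for any distinct $y_1,\ldots,y_N\in\mathcal Y^j$ and tangent vectors $v_i$ at $y_i$. If $\sum_i\langle v_i,\log_{y_i}y\rangle$ is constant for $y$ in a nonempty open subset of $\mathcal Y^j$, then all $v_i$ vanish.

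**Lemma 1.** *Factors in the following manifolds have independent logarithms:*

- *spheres and hyperbolic spaces of dimension at least two;*
- *complex projective spaces;*
- *positive definite matrices of order at least two and determinant one, with the affine-invariant metric.*

Complex projective spaces are Kendall's planar shape spaces. The full affine-invariant space of positive definite matrices is the product of the last example and a line.

**Assumption 1.** Each factor is Euclidean or has independent logarithms.

**Assumption 2.** Almost surely $P(Y\in\cdot\,|W)\ge c\nu$, where $\nu$ is the uniform law on some product of open balls contained in $\mathcal Y$.

**Assumption 3.** For each non-Euclidean factor, the component $m^j(W)$ has no atoms, and almost surely $\inf_yP\{|m^j(W)-y|\ge c\mid Z\}\ge c$.

Assumption 2 asks the conditional laws to overlap on some patch, however small. Assumption 3 requires $X$ to have some effect. It allows discrete $X$, such as a binary treatment, when variation in $Z$ removes the atoms.

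### 4.2. The bound

For $P\in\mathcal P$, define the residual and the residual field by
$$\varepsilon=\psi\{Y,m(W)\},\qquad \eta(y)=\psi(Y,y)-\Pi[\psi(Y,y)](W).$$
Let $H(w)$ and $\Lambda(w)$ be the Hessians of $S_\oplus/2$ and $M_\oplus/2$ at $m(w)$. For $h\in L^2(P)$, put
$$Gh(w)=H(w)^{-1}\,\Pi[h\eta(y)](w)\big|_{y=m(w)},\qquad \mathcal Ch(w)=E(h\varepsilon|W=w)-\Lambda(w)Gh(w).$$
Along a score $h$, the profile minimizer moves with velocity $Gh$, and $\mathcal Ch$ is the first-order violation of the model.

The operator $\mathcal C:L^2(P)\to L^2(P_W;\mathbb R^k)$ is bounded and annihilates constants. With $b=H^{-1}\Lambda a$, Fubini's theorem gives its adjoint:
$$\begin{aligned}\mathcal C^*a={}&a(W)^T\varepsilon-\int b(x,Z)^T\eta\{m(x,Z)\}\,P(dx|Z)\\&-\tilde X^T\Sigma^{-1}\int\{x-\mu(z)\}\,b(w)^T\eta\{m(w)\}\,P_W(dw).\end{aligned}\tag{4.1}$$

Write $\tau_z$ and $\nabla_i\tau_z$ for $\tau$ and its $i$th partial gradient at $(m(x_1,z),\ldots,m(x_q,z))$. Let $b_i(z)=H(x_i,z)^{-1}\nabla_i\tau_z$. The influence function associated with profiling is
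$$\begin{aligned}\varphi=\tau_Z-\theta+\sum_{i=1}^q\Big[&b_i(Z)^T\eta\{m(x_i,Z)\}\\&+\tilde X^T\Sigma^{-1}\int\{x_i-\mu(z)\}\,b_i(z)^T\eta\{m(x_i,z)\}\,P_Z(dz)\Big].\end{aligned}$$
Let $\varphi^*$ be the orthogonal projection of $\varphi$ onto $\ker\mathcal C$, and set
$$V=E\varphi^{*2}=\inf_aE(\varphi-\mathcal C^*a)^2.\tag{4.2}$$

A *path* with bounded score $h$ is a family of laws in $\mathcal P$ whose densities with respect to $P$ are $1+th+o(t)$, uniformly, as $t\to0$.

**Theorem 1.** *Let $P\in\mathcal P$ satisfy Assumptions 1–3.*

*(a) The scores of paths are exactly the bounded mean-zero elements of $\ker\mathcal C$. They are dense among all mean-zero elements of $\ker\mathcal C$.*

*(b) The efficient influence function of $\theta$ is $\varphi^*$. The limit law of any regular estimator is $N(0,V)$ convolved with another law, and the local asymptotic minimax squared error, multiplied by $n$, is at least $V$.*

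*(c) If no factor is Euclidean, then $\mathcal C$ is onto and $\varphi^*=\varphi-\mathcal C^*(\mathcal C\mathcal C^*)^{-1}\mathcal C\varphi$.*

For Euclidean responses, $\eta\equiv\varepsilon$ and $H=\Lambda=I$. Then $\mathcal C^*a=(a-\Pi a)^T\varepsilon$, which recovers Section 3. In case (c), by contrast, $\mathcal C^*$ is injective, so every $a\ne0$ supplies a nontrivial restriction.

## 5. Efficient Estimation

**Assumption 4.** For some $\alpha\in(0,1]$ and $0<D<4\alpha$:

(i) $\mathcal Z$ can be covered by $Ct^{-D}$ balls of radius $t$, for all $0<t\le1$;

(ii) the laws $Q_z$ of $(X,Y)$ given $Z=z$ satisfy $W_1(Q_z,Q_{z'})\le C\delta(z,z')^\alpha$, where $W_1$ is the Wasserstein distance.

### 5.1. The estimator

Choose $0<\gamma<\min\{1/2,\,1-D/(4\alpha)\}$ and an integer $r>1/(2\gamma)$. Put $N=\lceil n^\gamma\rceil$ and $L=2^{r-1}N$. Let $c_0,\ldots,c_{r-1}$ solve the Vandermonde system
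$$\sum_lc_l=1,\qquad\sum_lc_l2^{-lj}=0\quad(1\le j<r).\tag{5.1}$$
Let $u(x)\in\ell^2$ list the monomials $x^{\mathbf i}/\sqrt{\mathbf i!}$. Let $g:\mathcal Z\to\ell^2$ be a Lipschitz map whose coordinates span a dense subspace of $C(\mathcal Z)$. By the Stone–Weierstrass theorem, rescaled finite products of distances to points of a countable dense set will do.

**Step 1: blocks.** Drop the last few observations so that $L$ divides $n$. Find the $Z_i$ whose $(L-1)$th nearest neighbor is closest, and remove it together with these $L-1$ neighbors as a block. Repeat with the remaining points.

For $0\le l<r$, cut each block, in index order, into groups of size $2^lN$. Let $\mathcal G_l$ be the set of all these groups. For a statistic $T_I$ of a group $I$, define
$$\mathcal A[T_I]=\sum_{l=0}^{r-1}\frac{c_l}{|\mathcal G_l|}\sum_{I\in\mathcal G_l}T_I.$$

**Step 2: profiling.** Let $E_I$ and $\operatorname{cov}_I$ refer to the empirical law of group $I$. Put $\hat\Sigma=\mathcal A[\operatorname{cov}_I(X)]$ and $\hat B(y)=\mathcal A[\operatorname{cov}_I\{X,d^2(Y,y)\}]$. Take a measurable minimizer
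$$\hat s_I(x)\in\operatorname*{argmin}_{y\in\mathcal Y}\big\{E_Id^2(Y,y)+(x-E_IX)^T\hat\Sigma^{-1}\hat B(y)\big\},$$
using the pseudoinverse if necessary. Compute a preliminary estimate and a vector of residual moments,
$$\hat\theta_0=\mathcal A[\tau\{\hat s_I(x_1),\ldots,\hat s_I(x_q)\}],\qquad \hat\Psi=\mathcal A\big[E_Ig(Z)\otimes E_I\{u(X)\otimes\psi(Y,\hat s_I(X))\}\big].$$

**Step 3: correction.** Let $K=\lfloor\sqrt n\rfloor$. Repeat Steps 1 and 2 on $K$ disjoint batches of size $K$, with $K$ in place of $n$. Let $\hat\Omega$ be $K$ times the sample covariance operator of the batch values of $\hat\Psi$. Let $\hat\omega$ be $K$ times their sample covariance with the batch values of $\hat\theta_0$. With $\lambda=1/\log n$, set
$$\hat v=(\hat\Omega+\lambda I)^{-1}\hat\omega,\qquad\hat\theta=\hat\theta_0-\langle\hat v,\hat\Psi\rangle.$$
Finally, let $\hat V$ be $K$ times the sample variance of the batch values of $\hat\theta_0-\langle\hat v,\hat\Psi\rangle$.

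The construction draws on three known devices. Comparing neighbors in $Z$ goes back to difference-based estimation (Yatchew, 1997). The weights (5.1) form a generalized jackknife (Schucany, Gray and Owen, 1971; Jiao and Han, 2020). The regularized use of infinitely many moments follows Carrasco and Florens (2000).

### 5.2. Theoretical properties

**Theorem 2.** *If $P\in\mathcal P$ satisfies Assumption 4, then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(W_i,Y_i)+o_p(1),\qquad \hat V\to_pV.$$
*If Assumptions 1–3 also hold, $\hat\theta$ is regular and efficient at $P$.*

When $V>0$, this gives asymptotically valid Wald intervals. The threshold $4\alpha$ is familiar from Euclidean functional estimation (Birgé and Massart, 1995; Robins et al., 2009). The standard mixture argument shows that it cannot be raised for the class of targets (2.1).

**Proposition 1.** *Let $\mathcal Z=[0,1]^D$ with $D>4\alpha$, and let $\mathcal Y$ be a disc of radius 2 with sufficiently small constant curvature. There are a smooth $\tau$ and a subset of $\mathcal P$, satisfying Assumptions 1–3 and 4(ii) with common constants, over which no estimator of $\theta$ has error $o_p(n^{-4\alpha/(4\alpha+D)})$ uniformly.*

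## 6. The Effect of Curvature

In a partially linear model, $m(x,z)-m(x',z)$ is linear in $x-x'$ and free of $z$. On our curved spaces, the model admits arbitrary first-order nonlinearity and interaction at any finite number of points.

**Corollary 1.** *Let $\mathcal Y$ be a single factor from Lemma 1, and let $P\in\mathcal P$ satisfy Assumptions 2 and 3. Suppose that $m(x_1,Z),\ldots,m(x_q,Z)$ are almost surely at mutual distances at least $c$. For any bounded measurable $v_1,\ldots,v_q:\mathcal Z\to\mathbb R^k$, there is a path along which*
$$m_t(x_i,z)=m(x_i,z)+tv_i(z)+O(t^2),\qquad i=1,\ldots,q.$$

In particular, even the global model is infinite-dimensional in its regression function. One might therefore expect estimation to be harder than in the flat case, but the opposite can happen.

Let $\mathcal Y$ be a closed ball about the origin of $\mathbb R^k$, $k\ge2$. Give it the metric $d_\kappa$ of constant curvature $\kappa$ in normal coordinates, and attach a subscript $\kappa$ to the objects defined above. We consider laws with conditional density
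$$p(y|x,z)=p_0(y|z)+x^Tp_1(y).\tag{6.1}$$
For these laws $M_\oplus=S_\oplus$ under every metric, so we can vary the curvature while keeping the distribution fixed.

Put $J(y)=|y|^2I-yy^T$. For bounded $a\in\mathcal L^k$, define
$$\mathcal Na=\operatorname{tr}\Big([J(Y)-E\{J(Y)|W\}]\;\{m_0a^T-\Pi[m_0a^T]\}(W)\Big).$$

**Theorem 3.** *(a) If $P\in\mathcal P_0$ satisfies (6.1), then $P\in\mathcal P_\kappa$ for all small $|\kappa|$. Moreover, $E\varphi_\kappa^2\to E\varphi_0^2$, while*
$$\limsup_{\kappa\to0,\ \kappa\ne0}V_\kappa\le\inf_{a\in\mathcal L^k\ \text{bounded}}E(\varphi_0^*-\mathcal Na)^2.$$

*(b) Take the global model with $p=1$, $k=2$ and $\mathcal Y$ of radius 2. Let $\theta$ be the second coordinate of $m(1)-m(0)$. For each $\epsilon>0$, there is a single law $P$ that belongs to $\mathcal P_\kappa$ and satisfies Assumptions 1–4 for all small $|\kappa|$, and has the following property. The asymptotic efficiency of the Petersen–Müller estimator of $\theta$ equals one at $\kappa=0$, and is less than $\epsilon$ for all sufficiently small $\kappa\ne0$.*

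The gain comes from the normal equations. For $a\in\mathcal L^k$, the equation $E\{a(W)^T\varepsilon\}=0$ is automatic at $\kappa=0$. Otherwise its leading term is $\kappa$ times a restriction on conditional second moments. The information in a moment restriction is unchanged by a nonzero multiplier, so it persists as $\kappa\to0$.

## 7. Concluding Remarks

The root-$n$ and efficiency theory of the partially linear model extends to curved responses with a metric-space local predictor. The efficient estimator corrects the profile fit by its residuals, and on curved spaces even residual moments that vanish identically in linear regression are informative.

Our results have several limits. They concern finite-dimensional response manifolds, rather than all metric spaces. Assumption 3 excludes laws under which $X$ has no effect on a curved factor. Theorem 2 still applies there, but we do not claim optimality. The information bound refers to $\mathcal P$, with Assumption 4 imposed only at the law where the bound is attained. Finally, Theorem 3 lets $n\to\infty$ at each fixed $\kappa$, and its gain relies on the model holding exactly. We have not studied finite-sample performance.

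## Supplementary Material

We repeatedly use the following elementary fact, which we call *stability*. Suppose that $f$ has bounded $C^3$ norm and $f(y)-f(y_0)\ge c|y-y_0|^2$ on $\mathcal Y$, with $y_0$ at distance at least $c$ from the boundary. Then $f$ is strongly convex on a small ball about $y_0$, and exceeds $f(y_0)$ by a fixed amount outside it. Hence every function sufficiently close to $f$ in $C^2$ has exactly one critical point in that ball. This point is its global minimizer, and quadratic growth holds there with a smaller constant. All constants depend only on $c$, $\mathcal Y$ and the $C^3$ bound.

### S1. Proof of Lemma 1

Suppose that $\sum_i\langle v_i,\log_{y_i}y\rangle$ is constant on an open set. It suffices to show that $v_1=0$.

*Spheres and complex projective spaces.* The $i$th term is real analytic off the cut locus of $y_i$, which is its antipode or its orthogonal projective hyperplane. The complement of these finitely many cut loci is connected, so the sum is constant on it.

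Let $\varrho$ be the diameter of the manifold. For a unit tangent vector $e$ at $y_1$, we have $\exp_{y_1}(\varrho e)=\exp_{y_1}(-\varrho e)$. For a dense set of $e$, this point lies outside the other cut loci, so the other terms are continuous there. Approaching it along the two geodesics gives $\varrho\langle v_1,e\rangle=-\varrho\langle v_1,e\rangle$. Thus $v_1=0$.

In the two remaining cases all terms are analytic on the whole manifold, so the sum is constant everywhere.

*Hyperbolic space.* Rescale to curvature $-1$ and use the upper half-space model, in which
$$\cosh d\{(a,t),(\xi,s)\}=\frac{|a-\xi|^2+t^2+s^2}{2ts}.$$
Put $U_{(a,t)}(\xi)=(|a-\xi|^2+t^2)/t$. Evaluate the sum at $(\xi,s)$, divide by $\log(1/s)$, and let $s\to0$. Since $\langle v,\log_yy'\rangle=-d\,\partial_vd$, we obtain
$$\sum_i\frac{\partial_{v_i}U_{y_i}(\xi)}{U_{y_i}(\xi)}=0.\tag{S.1}$$
The denominators are pairwise nonproportional quadratics, irreducible over $\mathbb R$. After clearing them, unique factorization shows that $\partial_{v_1}U_{y_1}$ is a constant multiple of $U_{y_1}$. Comparing quadratic terms, and then the remaining terms, gives $\partial_{v_1}(|a-\xi|^2+t^2)=0$ for all $\xi$. Hence $v_1=0$.

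*Matrices of order $\ell$ and determinant one.* Here $\operatorname{tr}(y_i^{-1}v_i)=0$ and
$$\langle v_i,\log_{y_i}y\rangle=-\operatorname{tr}\{y_i^{-1/2}v_iy_i^{-1/2}\log(y_i^{1/2}y^{-1}y_i^{1/2})\}.$$
For a unit vector $\xi$, take $y^{-1}=e^{-t/\ell}\{I+(e^t-1)\xi\xi^T\}$. As $t\to\infty$, the matrix logarithm divided by $t$ tends to the projection onto $y_i^{1/2}\xi$, minus $I/\ell$. This yields (S.1) with $U_y(\xi)=\xi^Ty\xi$. These quadratics are again irreducible and pairwise nonproportional. Thus $v_1$ is a multiple of $y_1$, and the trace condition forces $v_1=0$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

For bounded mean-zero $h$, let $P_t=(1+th)P$. This law need not belong to $\mathcal P$. Denote its projection by $\Pi_t$ and its profile minimizer by $s_t$, and define $\theta(P_t)$ by (2.1) with $s_t$ in place of $m$. Its departure from the model is measured by
$$e_t(w)=E_t[\psi\{Y,s_t(w)\}|W=w].$$

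**Lemma S1.** *Uniformly in $w$ and over uniformly bounded $h$,*
$$s_t=m+tGh+O(t^2),\qquad e_t=t\,\mathcal Ch+O(t^2),\qquad\theta(P_t)=\theta+tE(\varphi h)+O(t^2).$$

*Proof.* For bounded $\xi$, put $\xi'=\xi-\Pi[\xi](W)$. Since $\Pi_t$ fixes $\mathcal L$, we have $\Pi_t\xi-\Pi\xi=\Pi_t\xi'$. Since $\xi'\perp\mathcal L$,
$$E_t(\xi'|Z)=\frac{tE(h\xi'|Z)}{1+tE(h|Z)},\qquad E_t[\{X-\mu_t(Z)\}\xi']=tE[h\{X-\mu_t(Z)\}\xi'].$$
Also $\mu_t-\mu$ and $\Sigma_t-\Sigma$ are $O(t)$. Therefore
$$\Pi_t\xi=\Pi\xi+t\,\Pi[h\xi']+O(t^2\|\xi\|_\infty).\tag{S.2}$$
Apply this to $d^2(Y,y)$ and its derivatives in $y$. By stability, $s_t(w)$ is the root near $m(w)$ of $\Pi_t[\psi(Y,y)](w)=0$. At $t=0$, the derivative of the left side at $m(w)$ is $-H(w)$, which gives the first expansion.

The second expansion follows from $E_t(\varepsilon|W)=tE(h\varepsilon|W)+O(t^2)$ and the definition of $\Lambda$. For the third, the coefficient of $t$ is $E(\tau_Zh)+\sum_iE\{\nabla_i\tau_Z^TGh(x_i,Z)\}$, which equals $E(\varphi h)$. ∎

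The next lemma removes $e_t$ without changing the profile criterion. Let $\mathcal E_t$ be the space of $e\in L^2(P_W;\mathbb R^k)$ whose components in Euclidean factors are annihilated by $\Pi_t$. On a Euclidean factor,
$$e_t^j=(I-\Pi_t)E_t(Y^j|W),\qquad(\mathcal Ch)^j=(I-\Pi)E(h\varepsilon^j|W).$$
Thus $e_t\in\mathcal E_t$, and $\mathcal C$ maps into $\mathcal E_0$.

**Lemma S2.** *Under Assumptions 1–3, for small $t$ there is a linear map $R_t$, defined on bounded $e\in\mathcal E_t$, such that $\rho=R_te$ satisfies $\|\rho\|_\infty\le C\|e\|_\infty$ and*
$$\int\rho(w,y)\,\nu(dy)=0,\qquad\Pi_t[\rho(\cdot,y)]=0,\qquad\int\psi\{y,s_t(w)\}\rho(w,y)\,\nu(dy)=e(w).\tag{S.3}$$
*Moreover, $R_0$ extends to a bounded map $\mathcal E_0\to L^2(P_W\otimes\nu)$ satisfying (S.3).*

*Proof.* Under the product law $\nu$, a centered function of $y^j$ is orthogonal to all functions of the other factors. We may therefore treat each factor separately and add the results. For a Euclidean factor, take $\rho(w,y)=e(w)^T\operatorname{cov}_\nu(Y)^{-1}(y-E_\nu Y)$.

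For any other factor, let $\ell_y=\psi(\cdot,y)-\int\psi(\cdot,y)\,d\nu$, a vector of elements of $L^2(\nu)$. Given a vector function $a$, put
$$F_a(w)=a(w)^T\ell_{s_t(w)},\qquad\rho=(I-\Pi_t)F_a,\qquad A_ta(w)=\int\ell_{s_t(w)}\,\rho(w,\cdot)\,d\nu.$$
The first two conditions in (S.3) hold, and the third reads $A_ta=e$. By (S.2) and Lemma S1, $A_t-A_0$ has norm $O(t)$ on $L^\infty$. By a Neumann series, it suffices to invert $A_0$ on $L^2$ and on $L^\infty$. We now set $t=0$.

*The Fredholm property.* Let $\mathcal K(w,w')=\int\ell_{m(w)}\ell_{m(w')}^T\,d\nu$. Then $A_0=A'-A''$, where
$$A'a(w)=\mathcal K(w,w)a(w)-E\{\mathcal K(w,W)a(W)|Z=z\}$$
and $A''$ is the integral operator with bounded kernel $\{x-\mu(z)\}^T\Sigma^{-1}\{x'-\mu(z')\}\mathcal K(w,w')$.

Independent logarithms and compactness give $\mathcal K(w,w)\ge cI$. They also give $\|v^T\ell_y-v'^T\ell_{y'}\|^2\ge c|v|^2$ whenever $|y-y'|$ is at least the constant in Assumption 3. Let $W'=(X',Z)$ be a conditionally independent copy of $W$ given $Z$. By Assumption 3,
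$$E(a^TA'a|Z)=\tfrac12E\{\|F_a(W)-F_a(W')\|^2|Z\}\ge cE(|a|^2|Z).\tag{S.4}$$
Thus $A'$ is invertible on $L^2$. Since $A''$ is compact, $A_0$ is Fredholm of index zero.

*Injectivity.* If $A_0a=0$, then $E\|(I-\Pi)F_a\|^2=E(a^TA_0a)=0$. So for some $b\in L^2(\nu)^p$,
$$F_a(W)-F_a(W')=(X-X')^Tb\quad\text{almost surely}.\tag{S.5}$$
Because $\Sigma$ is nonsingular, (S.5) holds for some $p$ pairs whose differences $x-x'$ form a basis. The components of $b$ therefore lie in the span of the components of $\ell_y$, with $y$ ranging over a finite set.

By Assumption 3, for almost every $w$ the point $m(w)$ lies outside that set, and (S.5) holds for some $w'$ with $m(w')\ne m(w)$. Independent logarithms then force $a(w)=0$. Hence $A_0$ is invertible on $L^2$.

*The uniform bound.* Let $A_0a=e$ with $e$ bounded. Then $\|A''a\|_\infty\le C\|a\|_2\le C\|e\|_\infty$, so $\|A'a\|_\infty\le C\|e\|_\infty$. By (S.4), $E(|a|^2|Z)\le C\|e\|_\infty^2$. The formula for $A'$ and the bound $\mathcal K(w,w)\ge cI$ now give $\|a\|_\infty\le C\|e\|_\infty$. ∎

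**Proof of Theorem 1.** Along a path, the conditional mean of the residual vanishes. By Lemma S1, its score satisfies $\mathcal Ch=0$.

Conversely, let $h\in\ker\mathcal C$ be bounded with mean zero. Then $e_t=O(t^2)$. Define
$$P_t'(dw,dy)=P_t(dw,dy)-(R_te_t)(w,y)\,P_{t,W}(dw)\,\nu(dy).$$
By Assumption 2, $\pi(w,y)=d\nu/dP(\cdot|w)$ exists and is bounded. Thus $dP_t'/dP=1+th+O(t^2)$ uniformly, and this is positive for small $t$. The three conditions in (S.3) show, respectively, that:

- $P_t'$ is a probability law with the same marginal of $W$ as $P_t$;
- $P_t'$ has the same profile criterion as $P_t$, and hence the same minimizer $s_t$;
- $s_t(w)$ is a critical point of the conditional criterion of $P_t'$.

Both criteria are within $O(t)$ in $C^2$ of those of $P$. Stability gives $P_t'\in\mathcal P$, so $h$ is the score of a path. Also $\theta(P_t')=\theta(P_t)$.

For $e\in\mathcal E_0$, put $\mathcal Re=\pi R_0e$. The map $\mathcal R$ is bounded both in $L^2$ and in $L^\infty$, and (S.3) gives
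$$E(\mathcal Re|W)=0,\qquad G\mathcal Re=0,\qquad\mathcal C\mathcal Re=e.\tag{S.6}$$
Let $h\in\ker\mathcal C$ have mean zero, and take bounded mean-zero $h_n\to h$ in $L^2$. The functions $h_n-\mathcal R\mathcal Ch_n$ are bounded, have mean zero, lie in $\ker\mathcal C$, and converge to $h$. This proves (a).

By Lemma S1, $\varphi$ is a gradient of $\theta$ for this linear set of scores. It has mean zero, so its projection onto their closure is $\varphi^*$. For a linear tangent set, the convolution and local asymptotic minimax theorems hold with variance equal to the squared norm of this projection (van der Vaart, 1998, Theorems 25.20 and 25.21). This proves (b).

Without Euclidean factors, $\mathcal E_0=L^2(P_W;\mathbb R^k)$. By (S.6), $\mathcal C$ is then onto, so $\mathcal C\mathcal C^*$ is invertible. This proves (c). ∎

**Proof of Corollary 1.** By Lemma 1 and compactness, the Gram matrix of the components of $\ell_{m(x_1,z)},\ldots,\ell_{m(x_q,z)}$ is uniformly positive definite. Hence a bounded linear combination $\rho(z,\cdot)$ of them satisfies
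$$\int\ell_{m(x_i,z)}\,\rho(z,\cdot)\,d\nu=H(x_i,z)v_i(z),\qquad i=1,\ldots,q.$$
Let $h_0=\pi\rho$. Then $E\{h_0\eta(y)|W\}=\int\ell_y\,\rho(Z,\cdot)\,d\nu$ depends only on $Z$, so $Gh_0(x_i,z)=v_i(z)$. By (S.6), the path constructed above with score $h_0-\mathcal R\mathcal Ch_0$ has the required expansion. ∎

### S3. Proof of Theorem 2

Since $\gamma<1/2$, we may increase $D$ so that $2\alpha<D<4\alpha(1-\gamma)$. We may also assume that $L$ divides $n$. Indeed, dropping fewer than $L$ terms changes an average of independent bounded centered variables by $O(L/n^2)$ in mean square.

When $jL$ points remain in Step 1, cover $\mathcal Z$ by at most $j$ balls of radius $Cj^{-1/D}$. One ball contains at least $L$ remaining points, so the next block has diameter at most $Cj^{-1/D}$. The block diameters $\Delta_b$ therefore satisfy, deterministically,
$$\frac Ln\sum_b\Delta_b^{2\alpha}\le C(L/n)^{2\alpha/D}\le Cn^{-1/2-c}.\tag{S.7}$$
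Moreover, only a bounded number of them exceed any fixed positive constant.

Fix an integer $\iota>(p+k)/2+1$. Let $\mathbb E$ be the product of the dual of the Sobolev space $H^\iota(\mathbb R^{p+k})$ with $\ell^2$. Represent an observation by the element $\Phi\in\mathbb E$ consisting of the point mass at $(X,Y)$ and the vector $g(Z)$. Put $\bar\Phi(z)=E(\Phi|Z=z)=(Q_z,g(z))$.

By Sobolev embedding, $\Phi$ is a bounded Lipschitz function of the observation. Its conditional laws at $z$ and $z'$ are therefore within $C\delta(z,z')^\alpha$ in $W_1$.

We use a standard consequence of Burkholder's inequality. If a Hilbert-valued function of $M$ independent variables changes by at most $b$ when one variable changes, then its centered moment of order $2j$ is at most $C_j(Mb^2)^j$.

**Lemma S3.** *Let $T$ map $\mathbb E$ into a separable Hilbert space, with bounded continuous derivatives of orders $0,\ldots,2r$. Put $\hat T=\mathcal A[T(E_I\Phi)]$, $\bar T=ET\{\bar\Phi(Z)\}$ and*
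$$\xi_T=T\{\bar\Phi(Z)\}-\bar T+T'\{\bar\Phi(Z)\}\{\Phi-\bar\Phi(Z)\}.$$
*Then*
$$E\Big\|\hat T-\bar T-\frac1n\sum_i\xi_{T,i}\Big\|^2\le Cn^{-1-c},\qquad E\|\hat T-\bar T\|^4\le Cn^{-2}.$$

*Proof.* Condition on all the $Z_i$, so that the blocks are fixed and independent. Then $\hat T$ is the average of block statistics $f_b$, obtained by applying $\mathcal A$ within each block. Fix a block of diameter $\Delta$. Let $\varpi_i$ and $\bar\Phi_i$ be the law and mean of $\Phi_i$, and let $\varpi$ and $\bar\Phi_b$ be their averages over the block. Set
$$U_b=f_b-\frac1L\sum_{i\in b}\{T(\bar\Phi_i)+T'(\bar\Phi_i)(\Phi_i-\bar\Phi_i)\}.$$

*Bias.* Let $\chi(t)$ be the mean of $f_b$ when its arguments are independent with laws $\varpi+t(\varpi_i-\varpi)$. At $t=0$, the conditional mean of $f_b$ given one argument is the same function for every position. Since $\sum_i(\varpi_i-\varpi)=0$, it follows that $\chi'(0)=0$.

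Mixed second derivatives of $f_b$ are $O(L^{-2})$, and $W_1(\varpi_i,\varpi)\le C\Delta^\alpha$. Coupling each of the two varied arguments bounds every one of the $L(L-1)$ terms of $\chi''$ by $CL^{-2}\Delta^{2\alpha}$. Hence $\|\chi(1)-\chi(0)\|\le C\Delta^{2\alpha}$.

For an average of $M$ independent draws from $\varpi$, expand $T$ about $\bar\Phi_b$ through order $2r-1$. The remainder has mean $O(M^{-r})$. In a term of order $j\ge1$, only index patterns without singletons have nonzero mean. Its mean is thus a polynomial in $1/M$ with bounded coefficients and no constant term. By (5.1), $\chi(0)=T(\bar\Phi_b)+O(N^{-r})$.

Taylor's formula also gives $L^{-1}\sum_iT(\bar\Phi_i)=T(\bar\Phi_b)+O(\Delta^{2\alpha})$. Altogether,
$$\|EU_b\|\le C(\Delta^{2\alpha}+N^{-r}).$$

*Variance.* Replace $\Phi_i$ by an independent copy. Since $\sum_lc_l=1$ and $T'$ is Lipschitz, $U_b$ changes by at most
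$$\frac CL\sum_{I\ni i}(\|E_I\Phi-\bar\Phi_i\|+N^{-1}),$$
where the sum runs over the $r$ groups containing $i$. The Efron–Stein inequality gives
$$E\|U_b-EU_b\|^2\le CL^{-1}(N^{-1}+\Delta^{2\alpha}).$$
Averaging over blocks, and using (S.7) and $r\gamma>1/2$, proves the first claim.

For the second claim, $\hat T$ conditionally has bounded differences $C/n$. Its conditional mean is within $Cn^{-1/2}$ of $n^{-1}\sum_iT(\bar\Phi_i)$, which is an average of bounded independent variables. Apply the moment inequality to each part. ∎

**Step A: the statistics are smooth functionals.** Extend $d^2$ and the coordinate functions smoothly, with compact support. Let $B(y)=E[\operatorname{cov}\{X,d^2(Y,y)|Z\}]$, and regard $\Gamma=(\Sigma,B)$ as an element of $\mathbb R^{p\times p}\times H^{\iota'}(\mathbb R^k)^p$, with $\iota'$ large.

The covariances in Step 2 define a continuous quadratic polynomial $T_0$ from $\mathbb E$ to this space. We cut it off smoothly outside a ball containing all values of $\Phi$. Lemma S3 then applies to $\hat\Gamma=(\hat\Sigma,\hat B)=\hat T_0$, with $\bar T_0=\Gamma$.

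For $(Q,v)\in\mathbb E$ and $\Gamma'=(\Sigma',B')$, let $s(x,Q,\Gamma')$ minimize
$$y\mapsto Q[d^2(\cdot,y)]+(x-Q[X])^T\Sigma'^{-1}B'(y).$$
Suppose that $(Q,v,\Gamma')$ is within a small fixed distance of the set $\mathcal S=\{(\bar\Phi(z),\Gamma)\}$, where $z$ ranges over the set in Definition 1(i). Suppose also that $x$ is near $\mathcal X$. By stability and the implicit function theorem, $s$ has uniformly bounded derivatives in $(x,Q,\Gamma')$ through order $\iota+2r+1$, provided that $\iota'$ is large enough. Define
$$T(Q,v,\Gamma')=\Big(\tau\big\{(s(x_i,Q,\Gamma'))_{i\le q}\big\},\ \ v\otimes Q\big[u(X)\otimes\psi\{Y,s(X,Q,\Gamma')\}\big]\Big),$$
with the last integrand cut off smoothly outside $\mathcal X$. As an $H^\iota$-valued function of $(Q,\Gamma')$, this integrand has bounded continuous derivatives through order $2r$. Pairing with $Q$ is bounded and bilinear, so the same holds for $T$ near $\mathcal S$. By construction,
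$$(\hat\theta_0,\hat\Psi)=\mathcal A[T(E_I\Phi,\hat\Gamma)].$$

The set $\mathcal S$ is totally bounded. Using finitely many smooth radial cutoffs, we obtain a map $\tilde T$ with globally bounded derivatives through order $2r$ that equals $T$ within a fixed distance of $\mathcal S$.

Outside an event of probability $O(n^{-2})$, the estimate $\hat\Gamma$ is close to $\Gamma$ and every $E_I\Phi$ is close to its conditional mean. This follows from Lemma S3 and the moment inequality with $j$ large. Off that event, $T$ and $\tilde T$ agree on all groups, except in the bounded number of blocks with large diameter. The actual group statistics are always bounded. Replacing $T$ by $\tilde T$ therefore costs $O(n^{-2}+L^2/n^2)=O(n^{-1-c})$ in mean square.

**Step B: linearization.** Let $\mathcal M(z)=\partial_\Gamma\tilde T\{\bar\Phi(z),\Gamma\}$ and $\hat{\mathcal M}=\mathcal A[\partial_\Gamma\tilde T(E_I\Phi,\Gamma)]$. Then
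$$\mathcal A[\tilde T(E_I\Phi,\hat\Gamma)]=\mathcal A[\tilde T(E_I\Phi,\Gamma)]+\hat{\mathcal M}(\hat\Gamma-\Gamma)+O(\|\hat\Gamma-\Gamma\|^2).$$
By Lipschitz continuity, the moment inequality and (S.7), the operator norm of $\hat{\mathcal M}-n^{-1}\sum_i\mathcal M(Z_i)$ is $O(n^{-c})$ in $L^4$.

The same is true of $n^{-1}\sum_i\mathcal M(Z_i)-E\mathcal M(Z)$. Indeed, $\mathcal M$ is Hölder continuous, so partitioning $\mathcal Z$ into sets of diameter $t$ gives the bound $C(t^\alpha+t^{-D}n^{-1/2})$. Take $t$ to be a small negative power of $n$.

Lemma S3 and the Cauchy–Schwarz inequality now give
$$E\Big\|(\hat\theta_0-\theta,\hat\Psi)-\frac1n\sum_i\xi_i\Big\|^2\le Cn^{-1-c},\qquad\xi=\xi_{\tilde T(\cdot,\Gamma)}+\{E\mathcal M(Z)\}\xi_{T_0}.\tag{S.8}$$
The population value of $\hat\Psi$ is zero because $E(\varepsilon|W)=0$. The variable $\xi$ is bounded and centered.

To identify $\xi$, consider $P_t=(1+th)P$ with $h$ bounded and centered. The derivative of $\bar\Phi(z)$ along $P_t$ is $E[h\{\Phi-\bar\Phi(z)\}|Z=z]$. By the chain rule, $E(\xi h)$ is the derivative at zero of
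$$\big(\theta(P_t),\ E_t\{g(Z)\otimes u(X)\otimes e_t(W)\}\big).$$
Lemma S1 then shows that $\xi=(\varphi,\zeta)$. The coordinates of $\zeta$ are the functions $\mathcal C^*a$, where $a$ runs over the products of a coordinate of $g$, a coordinate of $u$ and a basis vector of $\mathbb R^k$. These products span a dense subspace of $L^2(P_W;\mathbb R^k)$. Hence the operator $\mathcal Dv=\langle v,\zeta\rangle$ has range dense in $(\ker\mathcal C)^\perp$.

**Step C: the correction.** Put $\Omega=\mathcal D^*\mathcal D$, $\omega=\mathcal D^*\varphi$ and $v_\lambda=(\Omega+\lambda I)^{-1}\omega$.

Apply (S.8) with $K$ in place of $n$. Each batch error, multiplied by $\sqrt K$, is a normalized sum of the $\xi_i$ plus a remainder of mean square $O(K^{-c})$. The normalized sums are independent and have bounded fourth moments. So $K$ times the sample covariance of the batch estimates is $\operatorname{cov}(\xi)+O_p(n^{-c})$ in Hilbert–Schmidt norm.

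It follows that $\|v_\lambda\|\le C/\lambda$ and $\|\hat v-v_\lambda\|=O_p(\lambda^{-2}n^{-c})$. Also $\|\hat\Psi\|=O_p(n^{-1/2})$. Since $\lambda=1/\log n$, (S.8) yields
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_i(\varphi-\mathcal Dv_\lambda)(W_i,Y_i)+o_p(1),\qquad\hat V=E(\varphi-\mathcal Dv_\lambda)^2+o_p(1).$$
By the spectral theorem,
$$\mathcal Dv_\lambda=\mathcal D\mathcal D^*(\mathcal D\mathcal D^*+\lambda I)^{-1}\varphi\longrightarrow\varphi-\varphi^*\quad\text{in }L^2(P).$$
This proves the expansion and the consistency of $\hat V$. For every score of a path, $E(\varphi^*h)=E(\varphi h)$, so Le Cam's third lemma gives regularity. Efficiency follows from Theorem 1. ∎

When $Z$ is constant, the Petersen–Müller estimator of $\theta$ is the first component of $T\{\Phi_n,T_0(\Phi_n)\}$, where $\Phi_n$ now denotes the full sample mean of $\Phi$. The delta method and the identification in Step B show that its asymptotic variance is $E\varphi^2$.

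### S4. Proof of Theorem 3

(a) The standard expansion of squared distance in normal coordinates is
$$d_\kappa^2(y',y)=|y'-y|^2-\frac\kappa3\{|y|^2|y'|^2-(y^Ty')^2\}+O(\kappa^2).$$
It holds uniformly on $\mathcal Y\times\mathcal Y$, together with its derivatives. Hence
$$\psi_\kappa(Y,y)=Y-y+\frac\kappa3J(Y)y+O(\kappa^2).$$
Under (6.1) the two criteria coincide, so stability gives $P\in\mathcal P_\kappa$ for small $|\kappa|$. It also gives $m_\kappa=m_0+O(\kappa)$. The explicit formulas of Section 4 then show that $\varphi_\kappa\to\varphi_0$ and $\mathcal C_\kappa^*a'\to\mathcal C_0^*a'$ in $L^2$, for each fixed $a'$.

Furthermore, $H=\Lambda$, $\varepsilon=\eta\{m(W)\}$ and
$$\eta_\kappa(y)=Y-E(Y|W)+\frac\kappa3[J(Y)-E\{J(Y)|W\}]y+O(\kappa^2).$$
By (4.1), $\mathcal C_\kappa^*a$ is obtained by applying $I-\Pi$ to $w\mapsto a(w)^T\eta_\kappa\{m_\kappa(w)\}$, with the field $\eta_\kappa$ held fixed, and evaluating at $W$. For bounded $a\in\mathcal L^k$, the term of order zero in $\kappa$ is annihilated. Thus
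$$\mathcal C_\kappa^*(3a/\kappa)=\mathcal Na+O(\kappa).$$
Inserting $a'+3a/\kappa$ into (4.2) gives
$$\limsup_{\kappa\to0,\ \kappa\ne0}V_\kappa\le E(\varphi_0-\mathcal C_0^*a'-\mathcal Na)^2.$$
Let $\varphi_0-\mathcal C_0^*a'$ approach $\varphi_0^*$ to conclude.

(b) Let $X$ have a symmetric density on $\mathcal X=[-1,1]$, and put $\sigma_X^2=EX^2$. Let $f_0$ be a symmetric density on $[-1,1]$, bounded below near zero, with second moment $\beta$. Given $X=x$, let $Y=(Y_1,Y_2)$ have density
$$p(y|x)=\tfrac12(1+xy_1)f_0(y_1),\qquad y\in[-1,1]^2.\tag{S.9}$$
Then (6.1) and Assumptions 1, 2 and 4 hold, and $m_0(x)=(\beta x,0)^T$. By the implicit function theorem, $m_\kappa$ is close to $m_0$ in $C^1$. It is therefore injective, which gives Assumption 3.

The variable $Y_2$ is centered and independent of $(X,Y_1)$. So $\varphi_0=XY_2/\sigma_X^2$ is orthogonal to every $(a-\Pi a)^T\varepsilon$. Hence $\varphi_0^*=\varphi_0$, and the efficiency at $\kappa=0$ is one.

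For $a(x)=(0,x)^T$, we find $\mathcal Na=-\beta(X^2-\sigma_X^2)Y_1Y_2$. Using $E(Y_1|X)=\beta X$ and $E(Y_1^2|X)=\beta$, its squared correlation with $\varphi_0$ is $\beta\operatorname{var}(X^2)/\sigma_X^2$. Part (a), applied to multiples of $a$, gives
$$\limsup_{\kappa\to0,\ \kappa\ne0}\frac{V_\kappa}{E\varphi_\kappa^2}\le1-\frac{\beta\operatorname{var}(X^2)}{EX^2}.$$
Concentrating $f_0$ near $\pm1$ makes $\beta$ arbitrarily close to one. The law with masses $t/2,\,1-t,\,t/2$ at $-1,0,1$ has $\operatorname{var}(X^2)/EX^2=1-t$. Take $t$ small and approximate this law by a symmetric density. The right side is then less than $\epsilon$. ∎

### S5. Proof of Proposition 1

Take $X$ and $p(y|x)$ as in (S.9), and let $Z$ be uniform and independent of $X$. Choose a bounded function $\rho$, supported in the patch of Assumption 2, with $\int\rho\,dy=0$ and $\int y\rho\,dy\ne0$. For uniformly small $f$, give $Y$ the conditional density $p(y|x)+f(z)\rho(y)$.

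As in Section S4, these laws lie in $\mathcal P$ and satisfy Assumptions 1–3 with common constants. We have $m(1,z)=\mathfrak m\{f(z)\}$ for a smooth curve $\mathfrak m$, and $\mathfrak m'(0)\ne0$ when the curvature is small. With $q=1$, $x_1=1$ and $\tau(y)=|y-\mathfrak m(0)|^2$, it follows that $\theta\asymp\int f^2$.

Divide $\mathcal Z$ into cubes of side $b\asymp n^{-2/(4\alpha+D)}$. For a sign vector $\omega$, let $f_\omega$ consist of a rescaled Lipschitz bump of height $cb^\alpha$ and sign $\omega_j$ on the $j$th cube. Assumption 4(ii) holds with a common constant. We have $\theta\asymp b^{2\alpha}$ for every $f_\omega$, whereas $\theta=0$ for $f=0$.

Average the likelihood ratios over independent uniform signs. Under $f=0$, the second moment of this average is
$$E_{\omega,\omega'}\Big(1+c'b^{2\alpha+D}\sum_j\omega_j\omega_j'\Big)^n\le\exp(Cn^2b^{4\alpha+D})=O(1).$$
So no test separates $f=0$ from the mixture with vanishing errors. An estimator with uniform error $o_p(b^{2\alpha})$ would provide such a test. ∎
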